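# How Hard is Auditing Gradient-Based Explanations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Whoever explains the decisions of their own classifier may have reasons to explain them falsely. Bhattacharjee and von Luxburg (2024) showed that explanations can be audited from about $1/\lambda$ samples, where $\lambda$ is the probability mass of the explanation regions, and that almost as many are necessary when the regions are rectangles. From this they argued that gradient-based explanations, which are linear classifiers on balls centered at the explained point, cannot be audited in high dimension.

We prove matching lower and upper bounds for such explanations of an arbitrary black-box classifier. For $d$ i.i.d. features (Gaussian, or bounded and atomless) and regions of mass $\lambda=e^{-ad}$, the sample complexity is $e^{(J(a)+o(1))d}$. Here $J(a)$ is an explicit one-dimensional KL divergence with $0<J(a)<a$. For Gaussian data the complexity is asymptotically below both $\lambda^{-1/3}$ and $1.02^d$, and it eventually *decreases* as the regions shrink. On the concentric spheres that they use to illustrate hardness, it is $(d/\kappa)^{\Theta(\kappa)}$ with $\kappa=\lambda^{-2/(d-1)}$, for $\kappa$ between a constant and order $d$. At their locality $3^{1-d}$, polynomially many samples suffice.

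## 1 Introduction

Consider a lender that attaches an explanation to each automated decision: among applicants similar to you, the model behaves like this linear rule. The applicants cannot inspect the model, but they can hand their decisions and explanations to a consumer organization. How many cases must the organization collect to tell whether the explanations are true?

Bhattacharjee and von Luxburg (2024), henceforth BvL, formalized this question. If every explanation region has probability at least $\lambda$, their auditor needs $\tilde O(1/\lambda)$ cases at fixed tolerances. Conversely, for every non-degenerate data distribution, they construct explanations on rectangles that require about $\lambda^{-1+O(\epsilon)}$ cases at tolerance $\epsilon$. The intuition is that an explanation can only be checked against data that fall in its region.

They then model gradient-based explanations as linear classifiers on centered balls, and give a distribution on three concentric spheres for which accuracy forces $\lambda\le 3^{1-d}$. They conclude that such explanations are out of an auditor's reach. Their lower bound, however, concerns rectangles. We determine how much of it can be extended to centered balls, and how far their upper bound can be improved.

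### 1.1 Our contributions: data requirements for centered explanations

For i.i.d. features, $\log(1/\lambda)$ splits into two terms. One measures how specific a ball is to its center. The other, which we call the *drift*, measures how atypical a random point of the ball is once the center has been forgotten. We show that an auditor must pay for the drift (Theorem 4.1) and, at exponential scale, for nothing else (Theorem 4.2). On concentric spheres this obstruction disappears, and we determine the complexity up to a constant in the exponent (Theorem 5.1).

For regions of mass $3^{1-d}$ the results compare as follows.

| Regions | Data | Sample complexity |
|---|---|---|
| Rectangles (BvL) | Any non-degenerate distribution | $3^{(1-O(\epsilon))d}$ |
| Centered balls | Bounded atomless i.i.d. features | $e^{(J(\log 3)+o(1))d}\le 2^{d/2+o(d)}$ |
| Centered balls | Gaussian | $(1.0022\ldots+o(1))^d$ |
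| Centered balls | The three spheres of BvL | $d^{O(1)}$ |

In the last two rows the auditor succeeds although, with high probability, *no region contains any sample point other than its center*.

Our upper bounds assume nothing about the classifier, and the explainer may choose its radius and its linear rule adversarially at each point. The auditor needs to know the data density only up to a bounded factor. Our lower bounds hold even if it knows the density exactly.

### 1.2 Related Work

To our knowledge, the best previous upper bound for centered explanations is the $\tilde O(1/\lambda)$ of BvL, and no lower bound had been proved for them. The earlier faithfulness estimator of Dasgupta et al. (2022) also needs each explanation to apply to other sample points. Li et al. (2021) bound the generalization of learned local explanations in terms of how much their neighborhoods overlap. Ajarra et al. (2024) use Fourier analysis and queries to audit properties of the model itself.

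We borrow several ideas. Chatterjee and Diaconis (2018) showed that importance sampling typically needs about $e^{\mathrm{KL}}$ samples. For a single region this is $1/\lambda$. We show that the divergence of the *average* region suffices to check most regions. Our stability lemma adapts the random-block argument of Peres (2004), which Blais et al. (2010) extended to product spaces. The bound $J\le\frac12\log2$ adapts the half-bit argument of Zamir (1996).

On spheres we combine the low-degree algorithm of Linial et al. (1993) with a maximal inequality in the spirit of Stein (1976) and Harrow et al. (2014). The lower bound there uses the fact that high-degree kernel matrices are close to the identity, as in Ghorbani et al. (2021).

## 2 Local Explanations

### 2.1 Preliminaries

The data distribution is $\mu$ and the classifier is $f:\mathbb R^d\to\{\pm1\}$. All sets and maps are assumed measurable, and logarithms are natural. We write $B(x,r)$ for the closed Euclidean ball and $\mathcal L_d$ for the linear classifiers $y\mapsto\operatorname{sign}(\langle w,y\rangle+w_0)$, including the two constants.

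### 2.2 Centered explainers

**Definition 2.1.** A **centered explainer** $E$ returns $E(f,x)=(R_x,g_x)$ with $R_x=B(x,r_x)$ and $g_x\in\mathcal L_d$.

This is BvL's model of gradient-based explanations (their Section 2.3). Following them, we define the **local loss**, the **explainability loss** and the **local mass** by

$$L(E,f,x)=\Pr_{y\sim\mu}[g_x(y)\ne f(y)\mid y\in R_x],$$

$$L_\gamma(E,f)=\Pr_{x\sim\mu}[L(E,f,x)\ge\gamma],\qquad \Lambda(E,f,x)=\mu(R_x).$$

The **locality** is the infimum of the local mass over the support of $\mu$.

Both of our lower bounds use the explainer $E_\lambda$, which returns the smallest centered ball of mass $\lambda$ and the constant classifier $g_x\equiv f(x)$. This ball exists because $r\mapsto\mu(B(x,r))$ is continuous for all distributions considered here and all $x$ in their support.

### 2.3 A measure of how atypical local regions are

Call a distribution $p$ on $\mathbb R$ **regular** if it is the standard Gaussian, or if it has bounded support and no atoms. For $\theta\ge0$ let

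$$K_\theta(s,t)=\frac{e^{-\theta(s-t)^2}}{\int e^{-\theta(s-t')^2}\,dp(t')}.$$

Draw $S\sim p$, and then draw $T$ with density $K_\theta(S,\cdot)$ relative to $p$. Let $\nu_\theta$ be the law of $T$. By the chain rule,

$$\alpha(\theta):=\mathbb E\log K_\theta(S,T)=I(S;T)+\mathrm{KL}(\nu_\theta\|p).$$

Under $p^{\otimes d}$, the pair $(S,T)$ models one feature of a point $x$ and the same feature of a random point in the ball of mass $e^{-\alpha(\theta)d}$ around $x$ (Lemma A.1). The function $\alpha$ is an increasing homeomorphism of $[0,\infty)$ (Appendix A.1).

**Definition 2.2.** The **drift** of $p$ at rate $a\ge0$ is $J(a)=\mathrm{KL}(\nu_\theta\|p)$, where $\alpha(\theta)=a$.

## 3 The Auditing Framework

As in BvL, an auditor receives $n$ independent points from $\mu$, together with their labels under $f$ and their explanations. It makes no queries. It **succeeds** on $(\mu,f,E)$ if, with probability at least $1-\delta$, its output lies in

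$$\big[L_{\gamma(1+\epsilon_1)}(E,f)-\epsilon_2,\ \ L_{\gamma(1-\epsilon_1)}(E,f)+\epsilon_2\big].$$

We fix positive tolerances with $\epsilon_1<1$, $\gamma(1+\epsilon_1)<\frac12$, $\epsilon_2<\frac12$ and $\delta\le\frac13$. This includes the range of BvL's lower bound.

We also fix $b\ge1$, and call $\mu$ **comparable** to a reference distribution $\mu_0$ if $1/b\le d\mu/d\mu_0\le b$. Our auditors know $\mu_0$ and $b$, but not $\mu$.

Throughout, $d$ is sufficiently large in terms of the fixed parameters. The positive constants $c,C$ may depend on those parameters and may change between lines. They never depend on $d$, $\mu$, $f$ or $E$.

## 4 How much data is needed when features are independent?

In this section $\mu_0=p^{\otimes d}$ for a fixed regular $p$.

### 4.1 A lower bound in terms of the drift

**Theorem 4.1 (lower bound).** *Fix $a,\zeta>0$ and let $\lambda=e^{-ad}$. Let $\mu$ be comparable to $\mu_0$. For every auditor that receives*

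$$n\le e^{(J(a)-\zeta)d}$$

*points, there is a classifier $f$ such that the auditor does not succeed on $(\mu,f,E_\lambda)$.*

**Proof intuition.** A typical ball draws almost all of its mass from a set $H$ that does not depend on the center and has probability about $e^{-J(a)d}$. For Gaussian data, $H$ is a ball around the origin. Flipping a constant classifier on $H$ turns perfect explanations into almost completely wrong ones, and the auditor notices nothing until a sample falls in $H$. The proof is in Appendix A.

### 4.2 A matching upper bound

**Theorem 4.2 (upper bound).** *Fix $0\le a_1\le a_2$ and $\zeta>0$, and let $J^*=\max_{a_1\le a\le a_2}J(a)$. There is an auditor that uses at most*

$$e^{(J^*+\zeta)d}$$

*points and succeeds for every $\mu$ comparable to $\mu_0$, every $f$, and every centered explainer whose local masses lie in $[e^{-a_2d},e^{-a_1d}]$.*

Together the two theorems give the exact exponential rate $J^*$ for each range of masses. The choice $a_1=0$ covers all centered explainers of locality at least $e^{-a_2d}$.

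**Proof intuition.** Take a point of the ball and resample a small fraction of its features while almost preserving its distance to the center. A linear classifier rarely changes its output, so the local loss depends only on the part of $f$ that survives this resampling. On average over centers, that part lies essentially in one space of dimension $e^{O(\log^2d)}$, which does not depend on the linear rules. Importance sampling estimates it at a further cost of about $e^{J^*d}$. The proof is in Appendix B.

### 4.3 How large is the drift?

**Proposition 4.3.** *For every regular $p$ and $a>0$, we have $0<J(a)<a$ and $J(a)\le\frac12\log2$. For Gaussian $p$, with $\rho=2\theta/(1+2\theta)$,*

$$a=\tfrac12\big(\rho^2-\rho-\log(1-\rho)\big),\qquad J(a)=\tfrac12\big(\rho^2-\rho-\log(1-\rho+\rho^2)\big).$$

*In this case $J(a)<a/3$, and $J(a)/a\to1/3$ as $a\to0$. The drift increases to its maximum $\frac12\log\frac43-\frac18$ at $\rho=\frac12$, and then decreases to $0$.*

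The proof is in Appendix C. For these features, then, BvL's conclusion that exponentially many samples are needed is correct. The exponent is strictly smaller than that of $1/\lambda$, however small the fixed tolerances are. Approximate Gaussian values are:

| Inverse mass of every region | $1.032^d$ | $1.248^d$ | $3^d$ | $10^d$ |
|---|---|---|---|---|
| Sample complexity | $1.0072^d$ | $1.0190^d$ | $1.0022^d$ | $1.00002^d$ |

Large balls contain typical points, and very small balls contain points that resemble their typical centers. Balls of intermediate size are the hardest to audit.

## 5 On concentric spheres, exponentially small regions can be audited with polynomial data

Let $\mu_0$ be the equal mixture of the uniform distributions on $k$ spheres centered at the origin. The number $k$ is fixed and the radii are arbitrary. The distribution in BvL's Theorem 5.1 has $k=3$.

**Theorem 5.1 (concentric spheres).** *Let $\kappa=\lambda^{-2/(d-1)}$, and assume $1\le\kappa\le(d-1)/4$. The following hold with $c,C$ independent of $\lambda$ and of the radii.*

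1. *An auditor using at most $(d/\kappa)^{C\kappa}$ points succeeds for every $\mu$ comparable to $\mu_0$, every $f$, and every centered explainer of locality at least $\lambda$.*
2. *Suppose $\kappa\ge C$ and $\mu$ is comparable to $\mu_0$. Every auditor that succeeds on $(\mu,f,E_\lambda)$ for all $f$ needs at least $(d/\kappa)^{c\kappa}$ points.*

**Proof intuition.** A region of mass $\lambda$ has angular radius of order $\kappa^{-1/2}$. On most such regions, spherical harmonics of degree far above $\kappa$ have little correlation with any linear classifier. It therefore suffices to estimate the low-degree part of $f$, even if that part approximates $f$ badly. Conversely, the sign of a random polynomial of degree $c\kappa$ is nearly constant on most regions, yet its labels on a small sample look like coin flips. The proof is in Appendix D.

At $\lambda=3^{1-d}$ we have $\kappa=9$, so polynomially many samples suffice. Rectangles of that mass need exponentially many on the same distribution, by BvL's Theorem 4.1. The bounds for centered balls become exponential only when $\kappa$ is of order $d$, that is, at $\lambda=d^{-d/2}e^{O(d)}$.

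This does not contradict BvL's Theorem 5.1, whose particular classifier may force masses far below $3^{1-d}$. It shows that exponentially small locality does not by itself imply hardness.

## 6 Conclusion

For centered linear explanations, the $1/\lambda$ upper bound can be improved exponentially, and we have determined by how much for regular i.i.d. features and for concentric spheres. In these settings an auditor needs data from the part of the distribution where the regions collectively put their weight. That can cost far less than data from each region.

Our results concern samples rather than running time, and their constants depend on the tolerances. We make no claim about off-center balls or completely unknown distributions. The optimal dependence of the exponent in Theorem 5.1 on the tolerances remains open.

## References

- Ajarra, A., Ghosh, B., and Basu, D. (2024). Active Fourier auditor for estimating distributional properties of ML models. arXiv:2410.08111.
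- Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer.
- Bhattacharjee, R. and von Luxburg, U. (2024). Auditing local explanations is hard. arXiv:2407.13281.
- Blais, E., O'Donnell, R., and Wimmer, K. (2010). Polynomial regression under arbitrary product distributions. *Machine Learning*.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Dasgupta, S., Frost, N., and Moshkovitz, M. (2022). Framework for evaluating faithfulness of local explanations. *ICML*.
- Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Annals of Statistics*.
- Harrow, A., Kolla, A., and Schulman, L. (2014). Dimension-free $L_2$ maximal inequality for spherical means in the hypercube. *Theory of Computing*.
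- Li, J., Nagarajan, V., Plumb, G., and Talwalkar, A. (2021). A learning theoretic perspective on local explainability. *ICLR*.
- Linial, N., Mansour, Y., and Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*.
- Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
- Stein, E. M. (1976). Maximal functions: spherical means. *PNAS*.
- Zamir, R. (1996). The rate loss in the Wyner–Ziv problem. *IEEE Transactions on Information Theory*.

## A Proof of Theorem 4.1

### A.1 Notation

For $s$ in the support of $p$, let $\alpha_s(\theta)=\mathbb E[\log K_\theta(s,T)\mid S=s]$. Then $\alpha_s(0)=0$, and for $\theta>0$,

$$\alpha_s'(\theta)=\theta\operatorname{Var}\big((T-s)^2\mid S=s\big)>0.$$

As $\theta\to\infty$, the conditional law of $T$ concentrates at $s$. Since $s$ is not an atom, $\alpha_s(\theta)\to\infty$. Both $\alpha=\mathbb E\alpha_S$ and $J_\theta:=\mathrm{KL}(\nu_\theta\|p)$ are continuous in $\theta$, by dominated convergence or by the Gaussian formulas of Proposition 4.3. Hence $\alpha$ is an increasing homeomorphism of $[0,\infty)$, and $J$ is continuous.

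Given $a_2$, fix an integer $\Theta$ with $\alpha(\Theta)>a_2$. Let $\Gamma=\{0,\frac1d,\frac2d,\dots,\Theta\}$, so that $|\Gamma|\le Cd$. Let $P_{x,\theta}$ be the product measure with density $\prod_iK_\theta(x_i,y_i)$ relative to $\mu_0$. Then

$$\int P_{x,\theta}\,d\mu_0(x)=\nu_\theta^{\otimes d}.\tag{1}$$

Put $\ell_\theta=\log(d\nu_\theta^{\otimes d}/d\mu_0)$. Under $\nu_\theta^{\otimes d}$ this is a sum of $d$ i.i.d. terms of mean $J_\theta$. The terms are bounded, or quadratic in a Gaussian, so their fourth moments are uniformly bounded for $\theta\le\Theta$. By Markov's inequality, for each fixed $\zeta>0$,

$$\nu_\theta^{\otimes d}\big(|\ell_\theta-dJ_\theta|>\zeta d/4\big)\le Cd^{-2}.\tag{2}$$

The next lemma compares a ball to a product measure. Write $\Delta(y)=\|y-x\|^2$.

**Lemma A.1.** *There is a set $\mathcal G$ with $\mu_0(\mathcal G)=1-o(1)$ and the following property. For every $x\in\mathcal G$ and every $R=B(x,r)$ with $\mu_0(R)\ge e^{-a_2d}/b$, some $\theta\in\Gamma$ satisfies:*

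1. *$\mu_0(R)=e^{-(\alpha(\theta)+o(1))d}$, uniformly in $x$ and $R$.*
2. *The density of $\mu_0(\cdot\mid R)$ relative to $P_{x,\theta}$ is $W/\omega$, where*
$$W=e^{\theta(\Delta-r^2)}\mathbf 1[\Delta\le r^2]\in[0,1],\qquad \omega=\mathbb E_{P_{x,\theta}}W\ge c/\sqrt d.$$
3. *$K_\theta(x_i,t)\le Cd^2$ for all $i$ and $t$.*

### A.2 Main proof

Since $J(a)>0$ by Proposition 4.3, we may assume $\zeta<J(a)$. Take $a_2=a$ and define

$$\Gamma^*=\{\theta\in\Gamma:J_\theta\ge J(a)-\zeta/4\},\qquad H=\bigcup_{\theta\in\Gamma^*}\{y:\ell_\theta(y)\ge d(J_\theta-\zeta/4)\}.$$

Because $\int e^{\ell_\theta}d\mu_0=1$, we have $\mu(H)\le b|\Gamma|e^{-(J(a)-\zeta/2)d}$. Thus both $\mu(H)$ and $n\mu(H)$ tend to $0$.

Let $x\in\mathcal G$ and let $R_x$ be the ball chosen by $E_\lambda$. By part 1 of Lemma A.1 and the continuity of $J$, the corresponding $\theta$ lies in $\Gamma^*$. Part 2 gives

$$\mu(H^c\mid R_x)\le b^2\mu_0(H^c\mid R_x)\le C\sqrt d\sum_{\theta\in\Gamma^*}P_{x,\theta}(H^c).$$

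By (1) and (2), the right side has mean $O(d^{-1/2})$ over $x\sim\mu$. So $\mu(H\mid R_x)\to1$ in probability.

Let $f_0\equiv1$, and let $f_1$ equal $-1$ on $H$ and $1$ elsewhere. For $f_0$ every local loss is zero, so a correct output is below $\frac12$. For $f_1$ the local loss at $x\notin H$ is $\mu(H\mid R_x)$. Hence $L_{\gamma(1+\epsilon_1)}(E_\lambda,f_1)\to1$, and a correct output is above $\frac12$.

The auditor's inputs in the two cases coincide unless a sample lies in $H$. It therefore errs with probability at least $\frac12-o(1)>\delta$ in one of them. ∎

### A.3 Proof of Lemma A.1

Let $\theta\le\Theta$ and let $s$ be in the support of $p$. Given $S=s$, the variable $(T-s)^2$ has variance at least $c$ and third moment at most $C(1+s^6)$. Moreover $K_\theta(s,\cdot)\le Ce^{s^2/2}$. For bounded $p$ these facts follow from compactness and the absence of atoms. For Gaussian $p$ they follow because the conditional law of $T$ is $N(\rho s,1-\rho)$, and the denominator of $K_\theta$ is $\sqrt{1-\rho}\,e^{-\rho s^2/2}$.

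The function $\frac1d\mathrm{KL}(P_{x,\theta}\|\mu_0)=\frac1d\sum_i\alpha_{x_i}(\theta)$ is monotone in $\theta$. For $x\sim\mu_0$ it converges in probability, at each $\theta$, to the continuous function $\alpha$. The convergence is therefore uniform on $[0,\Theta]$.

Let $\mathcal G$ consist of the points $x$ in the support for which this uniform error is at most a sufficiently slowly vanishing sequence, $\sum_ix_i^6\le Cd$, and $\max_ix_i^2\le4\log d$. Then $\mu_0(\mathcal G)\to1$, and part 3 holds.

For $x\in\mathcal G$, let $M(\theta)=\mathbb E_{P_{x,\theta}}\Delta$. Then $-M'(\theta)=\operatorname{Var}_{P_{x,\theta}}\Delta\in[cd,Cd]$. The formula for the density in part 2 holds for every $\theta$, and direct substitution gives

$$\mu_0(R)=\omega\exp\big(-\mathrm{KL}(P_{x,\theta}\|\mu_0)+\theta(r^2-M(\theta))\big).\tag{3}$$

If $r^2\le M(\Theta)$, then (3) gives $\mu_0(R)\le e^{-(\alpha(\Theta)-o(1))d}$, contrary to the hypothesis. If $r^2\ge M(0)$, take $\theta=0$. The Berry–Esseen theorem gives $\omega=\mu_0(R)\ge\frac13$, which proves parts 1 and 2.

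Otherwise some $\theta\in\Gamma$ has $|r^2-M(\theta)|\le C$. By Berry–Esseen, the distribution function of $\Delta$ is within $C/\sqrt d$ of the normal one with the same mean and variance. For a sufficiently large constant $C_1$, the event $r^2-C_1\le\Delta\le r^2$ therefore has probability at least $1/\sqrt d$. On this event $W\ge e^{-\Theta C_1}$. This proves part 2, and (3) then gives part 1. ∎

## B Proof of Theorem 4.2

### B.1 Algorithm description

This subsection applies to any reference distribution $\mu_0$. Suppose the local masses lie in $[\lambda,\lambda']$. Call $e=(x,R,g)$ **admissible** if $R$ is a ball centered at $x$ with $\lambda/b\le\mu_0(R)\le b\lambda'$, and $g\in\mathcal L_d$. Fix

$$\eta=\min(\gamma\epsilon_1,\epsilon_2\delta)/(16b^2).$$

A **weighting of cost $V$** assigns to each admissible $e$ a function $w_e$ with $\int w_e^2\,d\mu_0\le V$, subject to the following condition. For every $F:\mathbb R^d\to[-1,1]$, there is a set of $x$ of $\mu_0$-mass at least $1-\eta$ on which

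$$\Big|\int Fw_e\,d\mu_0-\mathbb E_{\mu_0}[Fg\mid R]\Big|\le\eta\quad\text{for all admissible }e=(x,R,g).\tag{4}$$

The function $w_e$ need not vanish outside $R$. Given a weighting, the auditor proceeds as follows.

1. Split the sample into $X_1$, of size $\lceil2\epsilon_2^{-2}\log(4/\delta)\rceil$, and $X_2$, of size $\lceil V/\eta^3\rceil$.
2. For each $x\in X_1$, let $\hat u$ and $\hat v$ be the averages over $y\in X_2$ of $f(y)w_{(x,R_x,g_x)}(y)$ and $w_{(x,R_x,1)}(y)$. Set $\hat L(x)=\frac12(1-\hat u/\hat v)$, or $0$ if $\hat v=0$.
3. Output the fraction of $x\in X_1$ with $\hat L(x)\ge\gamma$.

**Lemma B.1.** *This auditor succeeds for every $\mu$ comparable to $\mu_0$, every $f$, and every centered explainer with local masses in $[\lambda,\lambda']$.*

*Proof.* Let $\varphi=d\mu/d\mu_0$, $u=\mathbb E_{\mu_0}[\varphi fg_x\mid R_x]$ and $v=\mathbb E_{\mu_0}[\varphi\mid R_x]$. Then $L(E,f,x)=\frac12(1-u/v)$, with $|u|\le v$ and $v\ge1/b$.

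Apply (4) to $\varphi f/b$ and to $\varphi/b$. Outside a set of $x$ of $\mu$-mass at most $2b\eta$, the estimates $\hat u,\hat v$ have bias at most $b\eta$. Their variances are at most $b\eta^3$. By Chebyshev's inequality, with probability at least $1-4b\eta$ over $x$ and $X_2$, both errors are at most $2b\eta$. In that case $\hat v\ge1/(2b)$ and

$$|\hat L(x)-L(E,f,x)|\le4b^2\eta\le\gamma\epsilon_1.$$

By Markov's inequality, this holds for all but an $\epsilon_2/2$ fraction of $X_1$, except with probability $8b\eta/\epsilon_2\le\delta/2$. By Hoeffding's inequality, except with probability $\delta/2$, the fraction of $X_1$ with loss at least $\gamma(1+\epsilon_1)$ is at least $L_{\gamma(1+\epsilon_1)}-\epsilon_2/2$, and the fraction with loss at least $\gamma(1-\epsilon_1)$ is at most $L_{\gamma(1-\epsilon_1)}+\epsilon_2/2$. Together these events place the output in the required interval. ∎

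### B.2 Notation

We define the following objects for each $\theta\in\Gamma$. We suppress $\theta$ and write $P_x=P_{x,\theta}$ and $\nu=\nu_\theta^{\otimes d}$. Let $Q=d^4$ and $m=\lceil16/\eta^2\rceil$.

**Cells.** Cut $\mathbb R$ into $Q$ intervals of equal $p$-mass. A *cell* is a product of $d$ such intervals. Let $\bar F$ be obtained by averaging $F$ over each cell under $\mu_0$. Let $\Omega$ be the union of the cells $z$ with $\nu(z)\le e^{(J_\theta+\zeta/2)d}\mu_0(z)$, and put $F^\circ=\mathbf 1_\Omega\bar F$. Then

$$\|F^\circ\|^2_{L^2(\nu)}\le e^{(J_\theta+\zeta/2)d}\|F\|^2_{L^2(\mu_0)}.\tag{5}$$

Since $\mu_0(\Omega^c)\le e^{-(J_\theta+\zeta/2)d}$, inequality (2) also gives

$$\nu(\Omega^c)\le\nu\big(\ell_\theta>(J_\theta+\zeta/4)d\big)+e^{(J_\theta+\zeta/4)d}\mu_0(\Omega^c)\le Cd^{-2}.\tag{6}$$

**Resampling.** For nonempty $A\subseteq[d]$, the variable $\Delta_A=\sum_{i\in A}(y_i-x_i)^2$ has no atoms under $P_x$. Cut its range into $Q$ intervals of equal probability, and call the interval containing $\Delta_A$ the *level* of $A$. The empty set has a single level.

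Let $U_{x,A}$ be conditional expectation under $P_x$ given the coordinates outside $A$ and the level of $A$. Let $U_x=\mathbb E_AU_{x,A}$, where $A$ contains each coordinate independently with probability $1/m$. The operator $U_x$ is an average of orthogonal projections on $L^2(P_x)$. Hence it is self-adjoint and satisfies $\|U_xh\|^2_{P_x}\le\langle h,U_xh\rangle_{P_x}$.

**The subspace.** On the functions that are constant on cells, with the inner product of $L^2(\nu)$, consider the positive semidefinite form

$$\mathcal Q(h)=\mathbb E_{x\sim\mu_0}\langle h,U_xh\rangle_{P_x}.$$

Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalue above $d^{-4}$.

**Lemma B.2 (stability).** *For $W,\omega$ as in Lemma A.1 and every $g\in\mathcal L_d$,*

$$\|gW-U_x(gW)\|_{L^1(P_x)}\le2\omega/\sqrt m+4m/Q.$$

**Lemma B.3 (rank).** *The rank of $\Pi$ is at most $e^{C\log^2d}$.*

### B.3 Main proof

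By Lemma B.1, it suffices to construct a weighting of cost $e^{(J^*+\zeta/2+o(1))d}$.

Let $v_1,\dots,v_D$ be an orthonormal basis of the range of $\Pi$. By (1), $\sum_j\|v_j\|^2_{P_x}$ has mean $D$ over $x\sim\mu_0$. Call $x$ *good* if $x\in\mathcal G$ and this sum is at most $d^2D$ for every $\theta\in\Gamma$. By Markov's inequality and a union bound, the good points have mass $1-o(1)$. For all other $x$, set $w_e=0$.

For good $x$ and admissible $e=(x,R,g)$, take the least $\theta$ supplied by Lemma A.1 and define

$$\tau(h)=\omega^{-1}\langle h,gW\rangle_{P_x}=\mathbb E_{\mu_0}[hg\mid R],\qquad\tilde\tau(h)=\omega^{-1}\langle h,U_x(gW)\rangle_{P_x}.$$

Let $w_e\in L^2(\mu_0)$ represent the linear functional $F\mapsto\tilde\tau(\Pi F^\circ)$.

**Cost.** By Cauchy–Schwarz and (5),

$$\tilde\tau(\Pi F^\circ)^2\le\|F^\circ\|_\nu^2\sum_j\tilde\tau(v_j)^2\le e^{(J_\theta+\zeta/2)d}\,\|F\|_{\mu_0}^2\;\omega^{-2}d^2D.$$

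Lemma A.1 and the continuity of $J$ give $J_\theta\le J^*+o(1)$ and $\omega^{-2}\le Cd$. Lemma B.3 then gives the required cost.

**Accuracy.** Let $|F|\le1$, so that $|F^\circ|\le1$. We pass from $\tau(F)$ to $\tilde\tau(\Pi F^\circ)$ in four steps.

*(i) Averaging over cells.* The function $\Phi=gW\prod_iK_\theta(x_i,y_i)$ is a constant multiple of $g\mathbf 1_R$, and

$$\omega\,\tau(F-\bar F)=\int F(\Phi-\bar\Phi)\,d\mu_0.$$

On a line parallel to axis $i$, $\Phi$ is piecewise constant with at most three break points. It is bounded in absolute value by $Cd^2\prod_{j\ne i}K_\theta(x_j,y_j)$. So averaging coordinate $i$ over its interval changes $\Phi$ by at most $Cd^2/Q$ in $L^1(\mu_0)$. The $d$ averaging operators are contractions whose product maps $\Phi$ to $\bar\Phi$. Telescoping gives

$$|\tau(F-\bar F)|\le Cd^3/(Q\omega)=O(d^{-1/2}).$$

*(ii) Truncation.* We have $|\tau(\bar F-F^\circ)|\le C\sqrt d\,P_x(\Omega^c)$. By (1) and (6), the sum of this bound over $\theta\in\Gamma$ has mean $O(d^{-1/2})$ over $x\sim\mu_0$.

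*(iii) Resampling.* By Lemma B.2, $|\tau(F^\circ)-\tilde\tau(F^\circ)|\le\eta/2+o(1)$.

*(iv) Projection.* The function $h=F^\circ-\Pi F^\circ$ satisfies $\mathcal Q(h)\le d^{-4}$, and

$$\tilde\tau(h)^2\le\omega^{-2}\|U_xh\|^2_{P_x}\le Cd\,\langle h,U_xh\rangle_{P_x}.$$

The sum of this bound over $\theta\in\Gamma$ has mean $O(d^{-2})$.

The sums in (ii) and (iv) do not depend on $R$ or $g$. By Markov's inequality, outside a set of $x$ of mass $o(1)$, the total error is at most $\eta/2+o(1)$ for all admissible $(R,g)$ simultaneously. This proves (4). ∎

### B.4 Proof of Lemma B.2

Assign each coordinate independently and uniformly to one of $m$ blocks $A_1,\dots,A_m$. Each block is distributed as $A$. It therefore suffices to bound $\frac1m\sum_j\|gW-U_{x,A_j}(gW)\|_1$ for a fixed partition.

Let $y\sim P_x$, let $Z$ list the levels of its blocks, and let $y'$ be a conditionally independent copy of $y$ given $Z$. Given $Z$, all $2m$ blocks of $y$ and $y'$ are independent. For $\sigma\in\{0,1\}^m$, let $y^\sigma$ take block $j$ from $y'$ if $\sigma_j=1$, and from $y$ otherwise. Let $y^{(j)}$ take only block $j$ from $y'$.

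Then $U_{x,A_j}h(y)=\mathbb E[h(y^{(j)})\mid y]$. Moreover, if $\sigma$ and $\sigma'$ differ only at $j$, then $(y^\sigma,y^{\sigma'})$ has the same law as $(y,y^{(j)})$ given $Z$.

With the other blocks fixed, $W$ is a function of $\Delta_{A_j}$ with total variation at most $2$. Summing its oscillations over the $Q$ levels gives $\mathbb E|W(y)-W(y^{(j)})|\le2/Q$. Put $\tilde W=\mathbb E[W\mid Z]$. Replacing one block at a time, we obtain

$$\|W-\tilde W\|_1\le\mathbb E|W(y)-W(y')|\le2m/Q.$$

For fixed $y,y'$, the map $\sigma\mapsto g(y^\sigma)$ is a linear threshold function, so it is increasing or decreasing in each variable. Its influences are thus the absolute values of its degree-one Fourier coefficients. By Cauchy–Schwarz and Parseval they sum to at most $\sqrt m$. Consequently

$$\sum_j\Pr[g(y)\ne g(y^{(j)})\mid Z]\le\sqrt m.$$

Since $\tilde W(y^{(j)})=\tilde W(y)$ and $\mathbb E\tilde W=\omega$,

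$$\frac1m\sum_j\|g\tilde W-U_{x,A_j}(g\tilde W)\|_1\le\frac2m\sum_j\mathbb E\big[\tilde W\,\mathbf 1[g(y)\ne g(y^{(j)})]\big]\le\frac{2\omega}{\sqrt m}.$$

Replacing $\tilde W$ by $W$ in both terms costs at most $4m/Q$. ∎

### B.5 Proof of Lemma B.3

In the orthonormal basis $\mathbf 1_z/\sqrt{\nu(z)}$, the form $\mathcal Q$ has the matrix

$$M(z,z')=\Pr[y\in z,\ y'\in z']\big/\sqrt{\nu(z)\nu(z')}.$$

Here $x\sim\mu_0$ and $y\sim P_x$, and $y'$ is obtained by resampling the coordinates in $A$ conditionally on keeping their level. That condition has probability at least $1/Q$. If it is dropped, the pairs $(y_i,y_i')$ become i.i.d. Hence

$$0\le M\le Q\,M_1^{\otimes d}\quad\text{entrywise},$$

where $M_1$ is the $Q\times Q$ matrix of the form

$$h\mapsto\big(1-\tfrac1m\big)\,\mathbb E\,h(T)^2+\tfrac1m\,\mathbb E\big[\mathbb E[h(T)\mid S]^2\big]$$

on the functions in $L^2(\nu_\theta)$ that are constant on the $Q$ intervals.

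If $\mathbb Eh(T)=0$, then $\mathbb E[\mathbb E[h(T)\mid S]^2]\le(1-c)\,\mathbb Eh(T)^2$, uniformly in $\theta\le\Theta$. For bounded $p$, the conditional law of $T$ dominates $c\nu_\theta$, and the claim follows by applying Jensen's inequality to the remainder. For Gaussian $p$, the pair $(S,T)$ is jointly Gaussian with squared correlation $\rho^2/(\rho^2+1-\rho)\le1-c$, and the claim follows by Hermite expansion.

Thus $M_1$ has eigenvalue $1$ on the constants, and its other eigenvalues lie in $[0,1-c]$. For $q=\lceil5c^{-1}\log d\rceil$ we get $\operatorname{tr}M_1^q\le1+Q(1-c)^q\le1+1/d$. Traces of powers respect entrywise domination of nonnegative matrices, and $M$ is positive semidefinite. Therefore

$$d^{-4q}\operatorname{rank}\Pi\le\operatorname{tr}M^q\le Q^q(1+1/d)^d.$$

So $\operatorname{rank}\Pi\le e\,d^{8q}\le e^{C\log^2d}$. ∎

## C Proof of Proposition 4.3

**The Gaussian case.** Given $S$, we have $T\sim N(\rho S,1-\rho)$, so $\nu_\theta=N(0,1-\rho+\rho^2)$. The formula for the KL divergence between Gaussians gives the two stated expressions. Differentiating them yields

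$$\frac{dJ}{da}=\frac{1-2\rho}{3-2\rho}\cdot\frac{(1-\rho)^2}{1-\rho+\rho^2}.$$

This is below $\frac13$ for $0<\rho<1$, tends to $\frac13$ as $\rho\to0$, and changes sign only at $\rho=\frac12$. Also $J\to0$ as $\rho\to0$ or $\rho\to1$. These facts give all the Gaussian claims.

**Strict inequalities.** Let $\theta>0$. The factor $e^{2\theta st}$ in $K_\theta$ makes $S$ and $T$ dependent, so $J(a)=a-I(S;T)<a$. For bounded $p$, the density $d\nu_\theta/dp=\int K_\theta(s,\cdot)\,dp(s)$ is real analytic and vanishes at infinity. It therefore equals $1$ on at most a countable set. Since $p$ has no atoms, $\nu_\theta\ne p$ and $J(a)>0$.

**The universal bound.** Let $v=\mathbb E(S-T)^2$ and $Y=S+\sqrt v\,G$, where $G$ is an independent standard Gaussian. Since $\mathbb E(Y-T)^2=2v$, the maximum entropy property of the Gaussian gives $I(S;Y\mid T)\le\frac12\log2$.

Let $S'$ be a conditionally independent copy of $S$ given $(T,Y)$. Then $S'\sim p$, and

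$$\mathbb E(S-S')^2\le2\,\mathbb E\big(S-\tfrac{T+Y}2\big)^2=v,\qquad I(S;S')\le I(S;T)+\tfrac12\log2.$$

By the Gibbs variational principle, the law of $T$ given $S=s$ minimizes $\theta\,\mathbb E_{t\sim P}(s-t)^2+\mathrm{KL}(P\|p)$ over all distributions $P$. Compare it with the law of $S'$ given $S=s$, and average over $s$. This gives

$$\theta v+a\le\theta v+I(S;T)+\tfrac12\log2.$$

Hence $J(a)\le\frac12\log2$. ∎

## D Proof of Theorem 5.1

### D.1 Definitions and notation

Let $\mathbb S$ be the unit sphere in $\mathbb R^d$. For $u\in\mathbb S$, let $\mathbb S_u$ be the unit sphere of $u^\perp$. Both carry the uniform probability measure. Write a point of $\mathbb S$ as $u\cos\phi+z\sin\phi$ with $\phi\in[0,\pi]$ and $z\in\mathbb S_u$. For a uniform point, $\phi$ and $z$ are independent and $z$ is uniform. Moreover, for $s\in[0,1]$ and $\phi_0\in[0,\pi]$,

$$\Pr[\sin\phi\le s]\le s^{d-1},\qquad\Pr[\phi\le\phi_0]\ge(\phi_0/\pi)^{d-1}.\tag{7}$$

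The first bound holds because $\sin^2\phi\sim\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. The second, also used by BvL, follows by rescaling $\int_0^{\phi_0}\sin^{d-2}\phi\,d\phi$ and using $\sin(t\phi)\ge t\sin\phi$ for $t\in[0,1]$.

For a function $h$ on $\mathbb S$, put $h_{u,\phi}(z)=h(u\cos\phi+z\sin\phi)$. Take $\eta$ from Appendix B.1 and set $\psi=\eta/4$. Let $U$ be the self-adjoint operator on $L^2(\mathbb S_u)$ that averages over the points at angle $\psi$.

A linear classifier $g$ changes sign at most twice on a great circle. It therefore separates a random pair at angle $\psi$ with probability at most $\psi/\pi$, which gives

$$\|g-Ug\|_{L^1(\mathbb S_u)}\le\psi.\tag{8}$$

Let $\Pi_D$ be the projection onto spherical harmonics of degree at most $D$, and let $N_D\le\binom{d+D}D$ be its rank. Its reproducing kernel has $L^2$ norm $\sqrt{N_D}$ at every point, so $\|\Pi_Dh\|_2^2\le N_D\|h\|_1^2$.

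The next lemma handles all radii and all linear classifiers at once.

**Lemma D.1.** *Let $\frac1{d-1}\le s^2\le\frac14$ and $Ds^2\ge1$. Define*

$$\mathcal Mh(u)=\operatorname*{ess\,sup}_{\sin\phi\ge s}\|Uh_{u,\phi}\|_{L^2(\mathbb S_u)}.$$

*If $\Pi_Dh=0$, then $\mathbb E_u[\mathcal Mh(u)^2]\le C\|h\|_2^2/(Ds^2)$, where $C$ depends only on $\psi$.*

### D.2 Main proof

**Upper bound.** We construct a weighting for Lemma B.1 with $\lambda'=1$. Let $s=1/(2\sqrt\kappa)$ and $D=\lceil C_0\kappa\rceil$, with $C_0\ge4$ to be chosen. Let $t_1,\dots,t_k$ be the radii of the spheres.

Given an admissible $(x,R,g)$, use coordinates $(\phi,z)$ around $u=x/\|x\|$. For $v\in\mathbb S$, whether $t_jv\in R$ depends only on $\phi$. For fixed $\phi$, the function $g^j(v)=g(t_jv)$ is a linear classifier in $z$. Define

$$\chi_j(v)=\frac{\mathbf 1[t_jv\in R]\;\mathbf 1[\sin\phi\ge s]}{\mu_0(R)}\,(Ug^j_{u,\phi})(z),\qquad w_e(t_jv)=\Pi_D\chi_j(v).$$

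Since $\Pr_v[t_jv\in R]\le k\mu_0(R)$, we have $\|\chi_j\|_1\le k$. Using $d/\kappa\ge4$, the cost is at most

$$k^2N_D\le k^2\big(e(1+d/\kappa)\big)^D\le k^2(d/\kappa)^{2D}.$$

To verify (4), let $|F|\le1$, $F_j(v)=F(t_jv)$ and $h_j=F_j-\Pi_DF_j$. Then

$$\int Fw_e\,d\mu_0=\frac1k\sum_j\langle F_j,\chi_j\rangle-\frac1k\sum_j\langle h_j,\chi_j\rangle.$$

By (7) and (8), the first term differs from $\mathbb E_{\mu_0}[Fg\mid R]$ by at most

$$\psi+s^{d-1}/\mu_0(R)\le\eta/4+b\,2^{1-d}\le\eta/2.$$

In the second term, move $U$ onto $h_j$ and apply Cauchy–Schwarz for each $\phi$. This bounds its absolute value by $\sum_j\mathcal Mh_j(u)$, which does not depend on $R$ or $g$. By Lemma D.1 this sum has mean at most $Ck/\sqrt{C_0}$, which is at most $\eta^2/2$ for large $C_0$. Markov's inequality now gives (4), and Lemma B.1 proves part 1.

**Lower bound.** Let $f_\ell(x)=\operatorname{sign}\langle G,x^{\otimes\ell}\rangle$, where the tensor $G$ has independent standard Gaussian entries. On unit vectors, the underlying Gaussian field has covariance $\langle u,u'\rangle^\ell$. We compare two degrees.

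*A small degree makes $E_\lambda$ faithful.* The ball $R_x$ meets each sphere in a cap of normalized measure at most $kb\lambda$. By (7), its points in the support of $\mu$ make an angle

$$\phi\le\pi(kb\lambda)^{1/(d-1)}\le4/\sqrt\kappa$$

with $x$. Assume $\kappa\ge16$. Using $\arccos t\le\pi\sqrt{(1-t)/2}$ and $1-\cos^\ell\phi\le\ell\phi^2/2$, the probability that $f_\ell$ separates such a point from $x$ is

$$\tfrac1\pi\arccos(\cos^\ell\phi)\le\tfrac12\phi\sqrt\ell\le2\sqrt{\ell/\kappa}.$$

Take $\ell=\lfloor c_1\kappa\rfloor$ for a small constant $c_1\le1$. Two applications of Markov's inequality show that

$$L_{\gamma(1-\epsilon_1)}(E_\lambda,f_\ell)+\epsilon_2<\tfrac12$$

with probability at least $\frac{19}{20}$ over $G$.

*A very large degree makes it worthless.* Let $u,u'$ be the directions of two independent points from $\mu(\cdot\mid R_x)$. Almost surely $|\langle u,u'\rangle|<1$, so as $\ell'\to\infty$,

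$$\mathbb E_G\big(1-2L(E_\lambda,f_{\ell'},x)\big)^2=\tfrac2\pi\,\mathbb E\arcsin\big(\langle u,u'\rangle^{\ell'}\big)\to0.$$

Hence the local loss tends to $\frac12$ in probability over $G$ and $x$. We can thus fix $\ell'\ge\ell$ for which

$$L_{\gamma(1+\epsilon_1)}(E_\lambda,f_{\ell'})-\epsilon_2>\tfrac12$$

with probability at least $\frac{19}{20}$.

*The two cases look alike.* By the last two paragraphs, the inputs of a successful auditor in the two cases have total variation distance at least $2\cdot\frac{19}{20}\cdot\frac23-1>\frac14$.

The explanations are determined by the points and their labels. Given the points, with directions $u_i$, the labels under $f_\ell$ are the signs of a vector with law $N(0,\Sigma)$, where $\Sigma_{ij}=\langle u_i,u_j\rangle^\ell$. We have

$$\mathrm{TV}\big(N(0,\Sigma),N(0,I)\big)\le2\|\Sigma-I\|_F.$$

This is trivial if the norm exceeds $\frac12$. Otherwise it follows from Pinsker's inequality and the bound $t-\log(1+t)\le t^2$ for $|t|\le\frac12$. Furthermore,

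$$\mathbb E\|\Sigma-I\|_F^2\le bn^2\,\frac{(2\ell-1)!!}{d(d+2)\cdots(d+2\ell-2)}\le bn^2(\ell/d)^\ell.$$

The same upper bound holds for degree $\ell'$, whose off-diagonal entries are smaller in absolute value. So the distance between the two inputs is at most $4\sqrt b\,n(\ell/d)^{\ell/2}$. It follows that

$$n\ge\frac{(d/\ell)^{\ell/2}}{16\sqrt b}\ge(d/\kappa)^{c\kappa}$$

once $\kappa$ exceeds a constant, because then $c_1\kappa/2\le\ell\le\kappa$ and $d/\kappa\ge4$. ∎

### D.3 Proof of Lemma D.1

Let $P_{\ell,d}$ be the Gegenbauer polynomial of $\mathbb S$, normalized so that $P_{\ell,d}(1)=1$. We use three standard facts (Atkinson and Han, 2012, Chapter 2).

- **Funk–Hecke formula.** If $(v,v')$ is a uniform pair with inner product $q$, then $\mathbb E\,h(v)h(v')=\sum_\ell\|h_\ell\|^2P_{\ell,d}(q)$, where $h_\ell$ is the degree-$\ell$ component of $h$.
- **Derivative.** $P'_{\ell,d}=\frac{\ell(\ell+d-2)}{d-1}P_{\ell-1,d+2}$.
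- **Laplace's integral.** $P_{\ell,d}(q)=\mathbb E\big(q+i\sqrt{1-q^2}\,\xi_{d-1}\big)^\ell$, where $\xi_n$ is one coordinate of a uniform unit vector in $\mathbb R^n$.

The density of $\xi_n$ is proportional to $(1-\xi^2)^{(n-3)/2}$, so $\mathbb E(1-\xi_n^2)^{-5}$ is bounded uniformly over large $n$. For $0\le q<1$ and $1\le j\le5$, Laplace's integral gives

$$|P_{\ell,d}(q)|\le\mathbb E\,e^{-\ell(1-q^2)(1-\xi_{d-1}^2)/2}\le C\big(\ell(1-q)\big)^{-j}.\tag{9}$$

It suffices to prove the lemma for polynomials $h$. The general case then follows from Fatou's lemma, along a subsequence of partial sums that converges in $L^2(\mathbb S_u)$ for almost every $(u,\phi)$.

Write $H(\phi)=Uh_{u,\phi}$. Two independent points of $\mathbb S_u$ at angle $\psi$ from a common point have inner product $\tau=1-(1-\xi_{d-2})\sin^2\psi$. Thus $\frac12\le\tau\le1$ and $\mathbb E(1-\tau)^{-5}\le C$. By Funk–Hecke,

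$$\mathbb E_u\langle H(\phi),H(\phi')\rangle=\sum_{\ell>D}\|h_\ell\|^2\,\mathbb E_\tau P_{\ell,d}(q),\qquad q=\cos\phi\cos\phi'+\tau\sin\phi\sin\phi'.\tag{10}$$

At $\phi'=\phi$ we have

$$1-q=(1-\tau)\sin^2\phi,\qquad|\partial_\phi q|=|\partial_{\phi'}q|\le\sin\phi,\qquad|\partial_\phi\partial_{\phi'}q|\le1.$$

Let $\sin\phi\ge s$ and $\ell>D\ge4$, and put $t=\ell\sin^2\phi$. The hypotheses give $t\ge1$ and $t\ge\ell/(d-1)$. So each of the first two differentiations of $P_{\ell,d}$ produces a factor of at most

$$\frac{\ell(\ell+d-2)}{d-1}\le\ell(1+t)\le\frac{2t^2}{\sin^2\phi}.$$

Apply (9) with $j=1,3,5$ to $P_{\ell,d}$, $P_{\ell-1,d+2}$ and $P_{\ell-2,d+4}$, respectively. Since $\ell(1-q)=t(1-\tau)$ and $\ell-2\ge\ell/2$, this yields

$$\mathbb E_\tau|P_{\ell,d}(q)|\le\frac Ct,\qquad\mathbb E_\tau\Big[|P'_{\ell,d}(q)|+\sin^2\phi\,|P''_{\ell,d}(q)|\Big]\le\frac C{t\sin^2\phi}.$$

Evaluating (10) and its mixed second derivative at $\phi'=\phi$, we obtain

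$$\mathbb E_u\|H(\phi)\|^2\le\frac{C\|h\|^2}{D\sin^2\phi},\qquad\mathbb E_u\|H'(\phi)\|^2\le\frac{C\|h\|^2}{D\sin^4\phi}.$$

By the fundamental theorem of calculus,

$$\mathcal Mh(u)^2\le\|H(\pi/2)\|^2+2\int_{\sin\phi\ge s}\|H(\phi)\|\,\|H'(\phi)\|\,d\phi.$$

Taking expectations and applying Cauchy–Schwarz gives

$$\mathbb E_u[\mathcal Mh(u)^2]\le\frac{C\|h\|^2}D\Big(1+\int_{\sin\phi\ge s}\frac{d\phi}{\sin^3\phi}\Big)\le\frac{C\|h\|^2}{Ds^2}.\qquad∎$$
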